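# SPARSE INERTIA ACCELERATES THE HYBRID PROJECTION-PROXIMAL METHOD FOR OPERATORS WITH A REGULARIZING EFFECT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a maximal monotone operator which has a zero and whose semigroup satisfies a weak form of Brézis's regularizing inequality, with a known constant $\beta$. All 3-cyclically monotone and all angle-bounded maximal monotone operators satisfy such an inequality. For any fixed relative error tolerance $\sigma<1$, and regularization parameters in a fixed compact subinterval of $]0,+\infty[$, we construct a sparse, unbounded sequence of inertial parameters for Moudafi's hybrid inertial projection-proximal method. The iterates converge weakly, and the best of the first $n$ residuals is $O(n^{-q})$ with $q>1$. For exact steps with constant regularization we obtain $q\ge 1+c_0/\beta$, with a small absolute constant $c_0>0$, whereas no proximal method with predetermined coefficients has an exponent above $1+1/(2\beta)$. For linear operators, the regularizing inequality is also necessary for acceleration by such methods uniformly in the regularization parameter.

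**2020 Mathematics Subject Classification:** Primary, 47H05, 65K15; Secondary, 47H20, 90C60.

**Key words:** Maximal monotone operators, Hybrid projection-proximal method, Inertia, Acceleration, Regularizing effect, Variational inequalities.

**Contents:** 1. Introduction and Preliminaries. 2. Convergence Analysis. 3. Conclusion. References.

## 1. Introduction and Preliminaries

Inertial terms are added to proximal algorithms in order to make them faster. In convex minimization their effect is well understood [9], and the proofs rest on the decrease of the objective function. Variational inequalities have no such function. We show that a smoothing property of the underlying evolution equation can take its place.

Throughout, $\mathcal H$ is a real Hilbert space and $A$ is a maximal monotone operator with domain $D(A)$ and resolvents $J^A_\lambda=(I+\lambda A)^{-1}$. For $u\in D(A)$ we put $|A|(u)=\min\{\|v\|:v\in A(u)\}$.

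We write $S(t)$ for the semigroup generated by $-A$, and recall the following facts [5, Theorem 3.1]. Each $S(t)$ is nonexpansive. For $u\in D(A)$, the curve $u(t)=S(t)u$ is Lipschitz and stays in $D(A)$. It satisfies $-u'(t)\in A(u(t))$ and $\|u'(t)\|=|A|(u(t))$ almost everywhere, and $|A|(u(t))$ is nonincreasing.

Our problem is to

$$\text{find } x\in\mathcal H\ \text{ such that }\ 0\in A(x).\tag{1.1}$$

Solodov and Svaiter [18] showed that the subproblems of the proximal point method [17] may be solved with a fixed relative error, if each is followed by a projection onto a separating hyperplane. Moudafi [14] combined this with the inertial step of Alvarez and Attouch [2], as follows.

**Algorithm 1.1** ([14]). *Take $x_0=x_1\in\mathcal H$ and $\sigma\in[0,1[$. Given $\alpha_n\ge0$ and $\mu_n>0$, put $z_n=x_n+\alpha_n(x_n-x_{n-1})$ and find $y_n$ and $v_n\in A(y_n)$ with*

$$\|v_n+\mu_n(y_n-z_n)\|\le\sigma\max\{\|v_n\|,\mu_n\|y_n-z_n\|\}.\tag{1.2}$$

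*If $v_n=0$, stop. If not, put*

$$x_{n+1}=z_n-\tau_nv_n,\qquad \tau_n=\frac{\langle v_n,z_n-y_n\rangle}{\|v_n\|^2}.\tag{1.3}$$

The theorem of [14] gives weak convergence when $\{\mu_n\}$ is bounded, $\alpha_n\le\alpha<1$ and

$$\sum_n\alpha_n\|x_n-x_{n-1}\|^2<+\infty.\tag{1.4}$$

That paper ends by suggesting that the second-order character of the scheme might be used to accelerate it. This is the question we address.

The rate to beat is $1/n$ for the residual $\|v_n\|$. Inertial methods with relative errors have best-iterate rate $O(n^{-1/2})$ and ergodic rate $O(1/n)$ [3]. Kim's method [11] has pointwise rate $O(1/n)$, which is optimal for general maximal monotone operators [16]. Some further hypothesis on $A$ is therefore unavoidable.

One must also give up the bound $\alpha_n\le\alpha<1$. Indeed, take $\sigma=0$, $\mu_k=1$, $x_1=1$ and $A=r\,\partial|\cdot|$ on $\mathbb R$, with $r=(1-\alpha)/(2n)$. Under that bound, the first $n$ residuals all equal $r$.

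**Definition 1.2.** *Let $\beta\ge1$. The operator $A$ is $\beta$-regularizing if, for all $x,u\in D(A)$, $t>0$ and $\nu\in\,]0,1]$,*

$$|A|(S(t)x)\le(1+\nu)\,|A|(u)+\frac{\beta\|x-u\|}{\nu^2t}.\tag{1.5}$$

For subdifferentials, Brézis [5, Theorem 3.2] proved the stronger inequality $|A|(S(t)x)\le|A|(u)+\|x-u\|/t$.

We shall see that (1.5) also holds for operators which are *angle-bounded*. We use the following symmetric form of this notion of Brézis and Browder [6]: for some $b>0$ and all $v_i\in A(y_i)$, $i=1,2,3$,

$$|\langle v_2-v_1,y_3-y_2\rangle-\langle v_3-v_2,y_2-y_1\rangle|\le b\sum_{i<j}\langle v_i-v_j,y_i-y_j\rangle.\tag{1.6}$$

This condition is preserved by sums, and for $b=1$ it is exactly 3-cyclic monotonicity.

Finally, (1.5) holds for every linear maximal monotone $A$ with $\sup_t t\|AS(t)\|\le\beta$. This covers the saddle operator $(x,y)\mapsto(x+y,-x)$, which is not angle-bounded.

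Our main result, Theorem 2.5, concerns $\beta$-regularizing operators and parameters $0<\underline\mu\le\mu_n\le\bar\mu$. It provides a fixed sequence $\{\alpha_n\}$ for which Algorithm 1.1 has best residual $O(n^{-q})$ with $q>1$. The algorithm keeps its single inertial term, $\sigma<1$ is arbitrary, and (1.4) becomes a conclusion. Most of the $\alpha_n$ vanish. Each of the others produces a long Euler step along the flow $S(t)$, and the regularizing effect repairs the resulting error.

The idea of placing long steps in a recursive pattern is not new. The closest results are those of Altschuler and Parrilo [1] and Grimmer, Shu and Wang [8] for gradient descent, and of Wang, Ma, Yang and Zhou [21] for the relaxed proximal point method. They concern convex minimization with exact steps and rely on identities involving function values. In that setting their exponents are much better than ours.

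Nested damping and extrapolation steps also appear in the telescopic projective integrators of Gear and Kevrekidis [7], with a linear stability analysis. For operators that are not gradients, local acceleration under spectral assumptions is obtained in [4]. The method of [13] accelerates globally for strongly monotone problems, given separate access to a gradient part and a remainder. Our result is global and requires neither a potential nor a decomposition of $A$.

From now on we assume that $Z=A^{-1}(0)$ is nonempty and that the algorithm does not stop. We put $d_0=\operatorname{dist}(x_1,Z)$.

## 2. Convergence Analysis

We first normalize the iteration. Let $\underline\mu\le\mu_n\le\bar\mu$ and set

$$\kappa=\frac{\bar\mu}{\underline\mu(1-\sigma)^2},\qquad c=5\kappa^2 .$$

Let $P$ be the larger of $\|v_n\|$ and $\mu_n\|z_n-y_n\|$. By (1.2), the smaller is at least $(1-\sigma)P$. Squaring (1.2) then gives $\mu_n\langle v_n,z_n-y_n\rangle\ge(1-\sigma)P^2$. Multiply $A$ and the $v_n$ by $(1-\sigma)/\bar\mu$, which changes neither the iterates nor (1.5). After this rescaling,

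$$v_k\in A(y_k),\quad \langle v_k,z_k-y_k\rangle=\tau_k\|v_k\|^2,\quad 1\le\tau_k\le\kappa,\quad \|z_k-y_k\|\le\kappa\|v_k\|.\tag{2.1}$$

Put $a_k=\alpha_{k+1}$. If $\alpha_1=0$ and no two consecutive $a_k$ are nonzero, then

$$z_{k+1}=z_k-(1+a_k)\tau_kv_k.\tag{2.2}$$

A *word* is a finite sequence $(a_1,\dots,a_l)$ of nonnegative numbers, called its letters. Its *duration* is $\sum(1+a_k)$. A *run* of the word from $z$ is any family satisfying (2.1) and (2.2) for $1\le k\le l$, with $z_1=z$. To a run we associate

$$t_k=\sum_{i<k}(1+a_i)\tau_i,\qquad E=\Big(\sum_k a_k^2\|v_k\|^2\Big)^{1/2},\qquad G=\Big(\sum_k(1+a_k^2)\Big)^{1/2}.$$

The elapsed time $t_{l+1}$ is at least the duration. We write $z\in\mathcal R(\rho,U)$ if there is $u\in D(A)$ with $\|z-u\|\le\rho$ and $|A|(u)\le U$.

The first lemma compares a run with the flow, in the spirit of Kobayashi's estimates [12]. It does not use (1.5).

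**Lemma 2.1.** *For every run and every $u\in D(A)$,*

$$\|z_{l+1}-S(t_{l+1})u\|^2+\frac12\sum_k\|v_k\|^2\le\|z_1-u\|^2+c^2E^2+c^2\sum_k(1+a_k^2)\,|A|(S(t_k)u)^2.\tag{2.3}$$

*In particular,*

$$\|z_{l+1}-S(t_{l+1})u\|\le\|z_1-u\|+c\big(E+G\,|A|(u)\big).\tag{2.4}$$

*Proof.* Let $u(t)=S(t)u$ and $U_k=|A|(u(t_k))$. On $[t_k,t_{k+1}]$ put $z(t)=z_k-(t-t_k)v_k$. Monotonicity gives $\langle v_k+u'(t),y_k-u(t)\rangle\ge0$, so that almost everywhere

$$\frac{d}{dt}\|z(t)-u(t)\|^2\le-2\langle v_k,z(t)-y_k\rangle+2U_k(\kappa+t-t_k)\|v_k\|.$$

The integral of the first term is $\tau_k^2(a_k^2-1)\|v_k\|^2\le(\kappa^2a_k^2-1)\|v_k\|^2$. That of the second is at most

$$6\kappa^2(1+a_k^2)U_k\|v_k\|\le(1+a_k^2)\big(\tfrac12\|v_k\|^2+18\kappa^4U_k^2\big).$$

It remains to sum over $k$. $\square$

In Lemmas 2.2 and 2.4, $A$ is assumed to be $\beta$-regularizing.

**Lemma 2.2.** *There is $C_0\ge1$, depending only on $\kappa$, with the following property. Let $N\ge\beta^2$ be an integer, and put $\Gamma=1$ if $\kappa=1$ and $\Gamma=\sqrt N$ otherwise. Consider a run of $5N$ zeros from $z\in\mathcal R(\rho,U)$, and let $M=U+\beta\rho/N$. Then*

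$$z_{5N+1}\in\mathcal R(C_0\sqrt N M,\,C_0M),\qquad\|v_{5N}\|\le C_0\Gamma M.$$

*Proof.* Here $C$ denotes constants depending only on $\kappa$. Let $u$ be as in the definition of $\mathcal R(\rho,U)$. Put $r=\rho+\sqrt NU$ and $\chi=\beta^{1/2}N^{-1/4}\le1$.

By (2.3), some $i\le N$ satisfies $\|v_i\|\le Cr/\sqrt N$. Then $\|z_i-y_i\|\le Cr/\sqrt N$ and $\|y_i-S(t_i)u\|\le Cr$. The speed $|A|(S(t)y_i)$ is at most $\|v_i\|$. Combining this with (1.5) for $\nu=1$, we get

$$|A|(S(t)y_i)\le2U+Cr\min\{N^{-1/2},\beta/t\}.$$

The squares of these bounds at $t=0,1,\dots,2N$ sum to at most $C(NU^2+\chi^2r^2)$. Apply (2.3) to the steps $i,\dots,2N$, with $y_i$ in place of $u$. The elapsed time is at least $N$ and $\beta r/N\le M$, so

$$z_{2N+1}\in\mathcal R(\rho',U'),\qquad\rho'=C(\sqrt NU+\chi\rho),\qquad U'=CM.$$

Note that $U'+\beta\rho'/N\le CM$ and $\chi^2\rho\le\sqrt NM$. Repeating the argument on the next $2N$ steps therefore gives $z_{4N+1}\in\mathcal R(C\sqrt NM,CM)$.

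On the last $N$ steps, (2.3) yields the first assertion together with $\sum_{k>4N}\|v_k\|^2\le CNM^2$. This proves the second assertion for $\Gamma=\sqrt N$. If $\kappa=1$, then (2.1) forces $y_k=z_k-v_k=z_{k+1}$. Monotonicity gives $\langle v_{k+1}-v_k,v_{k+1}\rangle\le0$, so $\|v_k\|$ is nonincreasing and $\|v_{5N}\|\le CM$. $\square$

We now fix the following constants, which depend only on $\kappa$:

$$C_1=5e^{12}C_0,\quad\theta=\frac1{20C_1},\quad m=2+\lceil\theta^{-4}\rceil,\quad K=4m,\quad C_2=6cKC_1,\quad\delta=\frac1{36KC_2}.$$

Then, with $\Gamma$ as in Lemma 2.2, we put

$$N=\Big\lceil\frac{4\beta^2}{\delta^2}\Big\rceil,\qquad\eta=\frac{\delta}{4C_1\beta\Gamma},\qquad\gamma=1+\frac\eta{3m}.$$

We define words $B_{j,d}$, of duration $T_{j,d}$, for all integers $j,d\ge0$. Every $B_{0,d}$ consists of $5N$ zeros. With $d^-=\max\{d-1,0\}$, the word $B_{j+1,d}$ is the concatenation of the $K$ *factors*

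$$\underbrace{B_{j,d+1}\cdots B_{j,d+1}}_{m-1}\ \ \underbrace{B_{j,d^-}\cdots B_{j,d^-}}_{3m}\ \ B_{j,d+1},\tag{2.5}$$

except that, when $d=0$, its last letter is changed from $0$ to $\eta T_{j,0}$.

Thus $B_{j,d}$ has $5NK^j$ letters, and nonzero letters occur only at positions divisible by $5N$. The index $d$ counts the top scales at which long steps are omitted. It increases near the two ends of a word, where the run must recover from a long step or prepare for one.

**Lemma 2.3.** *Let $T=T_{j,d}$, $s=T/\beta$ and $\xi=\delta\,4^{-\min\{j,d\}}$. Then:*

1. *$T\ge5NK^j\gamma^{j/2-d}$;*
2. *if $j\ge1$, every factor of $B_{j,d}$ has duration in $[T/(2K),2T/K]$;*
3. *the word $B_{j,d}$ satisfies $\sqrt N\le G\le\xi s$.*

*Proof.* We have

$$T_{j+1,0}=mT_{j,1}+3m\gamma T_{j,0},\qquad T_{j+1,d}=mT_{j,d+1}+3mT_{j,d-1}\quad(d\ge1).$$

Termwise comparison shows by induction that $T_{j,d+1}\le T_{j,d}\le\gamma T_{j,d+1}$. Hence

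$$T_{j+1,0}\ge m(\gamma^{-1}+3\gamma)T_{j,0}\ge K\gamma^{1/2}T_{j,0},$$

which gives item 1. The durations of two factors differ by a ratio of at most $\gamma^2$. Since $K\ge32$ and $\eta\le1$, item 2 follows.

For item 3, expand (2.5) repeatedly. The words at depth $l$ have second index at least $d-l$, so they create a nonzero letter only if $l\ge d$. Each creates at most one, of size at most $\eta$ times its duration. These durations are at most $16^{-l}T$ and sum to at most $T$. Consequently

$$\sum_ka_k^2\le\eta^2T^2\sum_{l\ge d}16^{-l}\le2\eta^216^{-d}T^2.$$

Since $T\ge5NK^j$, we also have $(5NK^j)^{1/2}\le4^{-j}T/\sqrt N$. Thus $G\le(\beta N^{-1/2}4^{-j}+2\beta\eta4^{-d})s\le\xi s$. The lower bound on $G$ is clear. $\square$

The next lemma is the main estimate. Its constants do not depend on $j$.

**Lemma 2.4.** *Consider a run of $B_{j,d}$ from $z\in\mathcal R(\rho,U)$. Put $s=T_{j,d}/\beta$ and $M=U+\rho/s$.*

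(a) *We have $E\le\delta\theta^dsM$.*

(b) *The last residual has norm at most $C_1\Gamma M$. If $d\ge1$, the run ends in $\mathcal R(C_1\sqrt NM,C_1M)$.*

(c) *Let $j\ge1$ and $(2/3)^{\min\{j,d\}}\le\nu\le1$, and put $s'=T_{j-1,d+1}/\beta$. Then the last factor starts from a point of some $\mathcal R(\rho',U')$ with*

$$U'+\frac{16\rho'}{\nu^2s'}\le(1+2\nu)\Big(U+\frac{4\rho}{\nu^2s}\Big).$$

*Proof.* We use induction on $j$, for all $d$ at once. For $j=0$ we have $E=0$, and (b) follows from Lemma 2.2.

Let $j\ge1$. When $d=0$, the last letter affects no residual and no starting point of a factor. We replace it by zero and restore it in Step 5.

For the $i$-th factor, let $z^i$ be its end point, $t^i$ the total time elapsed at that point, $\beta s_i$ its duration, $d_i$ its second index, and $E_i$ its value of $E$. Let $\xi$ be as in Lemma 2.3. We shall use

$$\frac s{2K}\le s_i\le\frac{2s}K,\qquad\delta\theta^d\le\xi,\qquad C_2\xi\le\frac1{36K}.$$

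*Step 1: a reference trajectory.* Let $u$ be as in the definition of $\mathcal R(\rho,U)$. By (a) for the first factor,

$$E_1\le\delta\theta^{d+1}(s_1U+\rho)\le\tfrac14\delta\theta^dsM.\tag{2.6}$$

Hence (2.4) gives $\|z^1-S(t^1)u\|\le\rho+2c\xi sM$. By (b) for the first factor, there is $\tilde u\in D(A)$ with

$$|A|(\tilde u)\le2KC_1M,\qquad\|z^1-\tilde u\|\le2KC_1\xi sM.\tag{2.7}$$

Therefore

$$\|\tilde u-S(t^1)u\|\le\tilde\rho:=\rho+C_2\xi sM\le2sM.$$

Put $u^i=S(t^i-t^1)\tilde u$, $U_i=|A|(u^i)$ and $\Delta_i=\|z^i-u^i\|$, so that $z^i\in\mathcal R(\Delta_i,U_i)$. Since $t^i-t^1\ge(i-1)\beta s/(2K)$, inequality (1.5) gives

$$U_i\le(1+\nu)U+\frac{2K\tilde\rho}{\nu^2(i-1)s}\qquad(i\ge2,\ 0<\nu\le1).\tag{2.8}$$

For $\nu=1$ the right-hand side is at most $10KM/i$. Together with (2.7), this shows that

$$U_i\le2KC_1M/i\qquad(1\le i\le K).\tag{2.9}$$

*Step 2: the run follows this trajectory.* We prove by induction on $i$ that

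$$\Big(\sum_{l=2}^iE_l^2\Big)^{1/2}\le\tfrac12\delta\theta^dsM,\qquad\Delta_i\le C_2\xi sM.\tag{2.10}$$

The first inequality implies the second, by (2.7) and by (2.4) applied to the factors $2,\dots,i$. It is trivial for $i=1$.

Suppose that (2.10) holds up to some $i<K$. For $l\le i$, assertion (a) for the factor $l+1$ and (2.9) yield

$$E_{l+1}\le\delta\theta^{d_{l+1}}(s_{l+1}U_l+\Delta_l)\le5C_1\delta\theta^{d_{l+1}}\frac{sM}l.$$

Now $d_{l+1}=d+1$ for $l<m-1$, and always $d_{l+1}\ge d-1$. Thus

$$\sum_{l=2}^{i+1}E_l^2\le25C_1^2\Big(2\theta^2+\frac{\theta^{-2}}{m-2}\Big)(\delta\theta^dsM)^2\le\frac3{16}(\delta\theta^dsM)^2,$$

which proves (2.10).

*Step 3: proof of (c).* Take $\rho'=\Delta_{K-1}$ and $U'=U_{K-1}$. By (2.8) and (2.10),

$$U'+\frac{16\rho'}{\nu^2s'}\le(1+\nu)U+\frac{4\rho}{\nu^2s}+\frac{36KC_2\xi}{\nu^2}M.$$

Since $36KC_2\xi=4^{-\min\{j,d\}}\le\nu^3$, the last term is at most $\nu M$. This gives (c).

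*Step 4: proof of (b).* Passing repeatedly to the last factor produces the words $B_{j-l,d+l}$, $0\le l\le j$. Put $\nu_l=(2/3)^{\min\{l,j-l\}}$. For $l<j$, this value is admissible in (c) for the $l$-th word. Moreover,

$$\nu_0=\nu_j=1,\qquad\nu_{l+1}\ge\nu_l/2,\qquad\sum_l\nu_l\le6.$$

Applying (c) $j$ times, we find that the final $5N$ steps start in some $\mathcal R(\rho_*,U_*)$ with

$$U_*+\frac{4\beta\rho_*}{5N}\le e^{12}\Big(U+\frac{4\rho}s\Big).$$

Hence $U_*+\beta\rho_*/N\le5e^{12}M$, and Lemma 2.2 gives (b).

*Step 5: proof of (a).* By (2.6) and (2.10), the factors contribute at most $\frac34\delta\theta^dsM$ to $E$. If $d=0$, the last letter is at most $\eta\beta s$. By (b), it adds at most $\eta\beta s\,C_1\Gamma M=\frac14\delta sM$. $\square$

We can now prove the main result.

**Theorem 2.5.** *Let $\beta\ge1$, $\sigma\in[0,1[$ and $0<\underline\mu\le\bar\mu$. There exist $q>1$, $C>0$, a sequence $\{\alpha_n\}\subset[0,+\infty[$ and integers $n_1<n_2<\cdots$, all depending only on $\beta$ and $\kappa$, with the following property.*

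*Let $A$ be any $\beta$-regularizing maximal monotone operator having a zero. Then every sequence generated by Algorithm 1.1 with these $\alpha_n$ and with $\underline\mu\le\mu_n\le\bar\mu$ satisfies:*

1. *$\|v_{n_j}\|\le C\bar\mu d_0\,n_j^{-q}$ for all $j$, and*
$$\min_{k\le n}\|v_k\|\le\frac{C\bar\mu d_0}{n^q}\qquad\text{for all }n\ge1;$$
2. *condition (1.4) holds, $\{v_n\}$ converges strongly to zero, and $\{x_n\}$ converges weakly to a zero of $A$.*

*One has $q\ge1+c_\kappa/\beta^2$, where $c_\kappa>0$ depends only on $\kappa$. If $\sigma=0$ and $\underline\mu=\bar\mu$, then $q\ge1+c_0/\beta$ with an absolute constant $c_0>0$.*

*Proof.* Put $W_j=B_{j,\lceil j/4\rceil}$. Let $\alpha_1=0$, and let $\alpha_2,\alpha_3,\dots$ be the letters of $W_1W_2\cdots$. Set

$$n_j=5N(K+\dots+K^j),\qquad q=1+\frac{\ln\gamma}{4\ln K}.$$

We have $\ln\gamma\ge\eta/(6m)$ and $\Gamma\le3\beta/\delta$, with $\Gamma=1$ when $\kappa=1$. This gives the stated bounds on $q$.

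We work with the normalization (2.1). Let $\bar x$ be the projection of $x_1$ onto $Z$, and let $\rho_j$ be the distance from $\bar x$ to the starting point of $W_j$. That point belongs to $\mathcal R(\rho_j,0)$. By Lemma 2.4(a), the run of $W_j$ satisfies

$$E\le\delta\theta^{j/4}\rho_j.\tag{2.11}$$

Inequality (2.3) with $u=\bar x$ then gives $\rho_{j+1}^2\le(1+c^2\delta^2\theta^{j/2})\rho_j^2$. Hence $\rho_j\le Cd_0$. Summing the squares of (2.11) and using (2.3) once more, we obtain

$$\sum_k(1+a_k^2)\|v_k\|^2\le Cd_0^2.\tag{2.12}$$

By Lemma 2.3, the duration of $W_j$ is at least $5NK^{jq}/\gamma$. Since $n_j\le10NK^j$, Lemma 2.4(b) yields

$$\|v_{n_j}\|\le\frac{C_1\Gamma\beta\gamma\rho_j}{5NK^{jq}}\le\frac{Cd_0}{n_j^q}.$$

The bound for general $n$ follows from $n_{j+1}\le(K+1)n_j$, and from (2.12) when $n<n_1$. Undoing the normalization multiplies the residuals by $\bar\mu/(1-\sigma)\le\sqrt\kappa\,\bar\mu$. This proves item 1.

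Since $\alpha_{k+1}\|x_{k+1}-x_k\|^2=a_k\tau_k^2\|v_k\|^2$, estimate (2.12) implies (1.4). It also shows that $v_k$, $y_k-z_k$ and $x_{k+1}-z_k$ tend to zero. By maximal monotonicity, every weak cluster point of $\{z_k\}$ lies in $Z$. For any $x^*\in Z$, (2.3) applied to one step gives

$$\|z_{k+1}-x^*\|^2\le\|z_k-x^*\|^2+c^2a_k^2\|v_k\|^2,$$

so $\|z_k-x^*\|$ converges. By Opial's lemma [15], $\{z_k\}$ converges weakly to a point of $Z$, and so does $\{x_k\}$. $\square$

**Remark 2.6.** A safeguard makes the method convergent even if (1.5) fails. Replace a letter of $W_j$ by zero whenever it would make the value of $E$ for the current run of $W_j$ exceed $1/j$. Then $\sum a_k^2\|v_k\|^2<+\infty$, and Lemma 2.1 gives item 2 for every maximal monotone operator with a zero.

If $A$ is $\beta$-regularizing, the safeguard acts only finitely often, so the exponent $q$ is kept. Indeed, $\{\rho_j\}$ is bounded, and a partial run can always be completed by exact resolvent steps. Thus (2.11) excludes a first replacement in $W_j$ for large $j$.

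We next verify (1.5) for the classes announced in the introduction.

**Proposition 2.7.**

1. *A maximal monotone operator satisfying (1.6) is $\beta$-regularizing with $\beta=512(1+b)$.*
2. *Let $F:\mathcal H\to\mathcal H$ be monotone and of class $C^1$. Suppose that, for all $x,p,p'$,*
$$|\langle F'(x)p,p'\rangle-\langle F'(x)p',p\rangle|\le b_0\big(\langle F'(x)p,p\rangle+\langle F'(x)p',p'\rangle\big).\tag{2.13}$$
*Then $F$ satisfies (1.6) with $b=C(1+b_0)$, where $C$ is an absolute constant.*

*Proof.* 1. Let $x\in D(A)$, $x(t)=S(t)x$ and $V(t)=|A|(x(t))$. Fix $t_0\ge0$ and $h>0$. For $0\le r\le h$ and $t\ge t_0+h$, put

$$p_-=x(t)-x(t-r),\qquad p_+=x(t+r)-x(t),\qquad w_r(t)=p_+-p_-.$$

Dots denote derivatives in $t$. For the points $x(t-r),x(t),x(t+r)$, with values $-\dot x$, the sum in (1.6) equals

$$\Sigma=-\tfrac12\partial_t\big(\|p_-\|^2+\|p_+\|^2+\|p_-+p_+\|^2\big).$$

Hence $\int_{t_0+h}^\infty\Sigma\,dt\le3r^2V(t_0)^2$. By monotonicity and (1.6), almost everywhere,

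$$\tfrac12\partial_r\|w_r\|^2=\langle\dot p_+,p_+\rangle-\langle\dot p_-,p_-\rangle+\big(\langle\dot p_-,p_+\rangle-\langle\dot p_+,p_-\rangle\big)\le(1+b)\Sigma.$$

Integrating in $r$ and $t$ gives $\int_{t_0+h}^\infty\|w_h\|^2dt\le2(1+b)h^3V(t_0)^2$.

Let $D_hx(t)=(x(t+h)-x(t))/h$. Then $D_{2h}x(t)-D_hx(t)=w_h(t+h)/(2h)$. Summing over $h=\ell/2,\ell/4,\dots$ and using Fatou's lemma, we get for every $\ell>0$

$$\|\dot x-D_\ell x\|_{L^2(t_0,\infty)}\le2\sqrt{(1+b)\ell}\;V(t_0).$$

For $u\in D(A)$, nonexpansiveness gives $\|D_\ell x\|\le|A|(u)+2\|x-u\|/\ell$. Now take $t_0=t/2$ and $\ell=\nu^2t/(128(1+b))$. Since $V$ is nonincreasing, the triangle inequality in $L^2(t/2,t)$ yields

$$V(t)\le|A|(u)+\frac{256(1+b)\|x-u\|}{\nu^2t}+\frac\nu4V(t/2).$$

As $V$ is bounded, iterating this inequality proves (1.5).

2\. Fix an equilateral triangle in $\mathbb R^2$ with vertices $\zeta_1,\zeta_2,\zeta_3$, and a closed disc $D$ in its interior. Let $\zeta\mapsto y+P\zeta$ be the affine map sending $\zeta_i$ to $y_i$, and put $f(\zeta)=P^*F(y+P\zeta)$. Then $f$ is monotone and $|\operatorname{curl}f|\le b_0\operatorname{div}f$. Both sides of (1.6) are the same for $F$ at the $y_i$ as for $f$ at the $\zeta_i$. Call $\Sigma$ the sum on the right.

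The three terms of $\Sigma$ are nonnegative and depend linearly on the values $f(\zeta_i)$. They all vanish exactly when these are the values of a field $g(\zeta)=g_0+\omega\zeta^\perp$. So there is such a field with $\|(f-g)(\zeta_i)\|\le C\Sigma$ for each $i$. Since $f-g$ is monotone,

$$\langle(f-g)(\zeta),\zeta_i-\zeta\rangle\le C\Sigma\qquad(\zeta\in D,\ i=1,2,3).$$

Hence $\|f-g\|\le C\Sigma$ on $D$. By Green's formulas, the integrals over $D$ of $\operatorname{div}f$ and of $\operatorname{curl}f-2\omega$ are at most $C\Sigma$ in absolute value. Thus $|\omega|\le C(1+b_0)\Sigma$. Finally, the left side of (1.6) is at most $C(|\omega|+\Sigma)$. $\square$

Tseng's step [20] now gives an explicit method for variational inequalities.

**Corollary 2.8.** *Let $F$ be as in Proposition 2.7(2) and $L$-Lipschitz. Let $\varphi$ be proper, convex and lower semicontinuous, and suppose that $A=F+\partial\varphi$ has a zero. In Algorithm 1.1 take*

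$$y_n=J^{\partial\varphi}_{1/(2L)}\Big(z_n-\frac{F(z_n)}{2L}\Big),\qquad v_n=2L(z_n-y_n)+F(y_n)-F(z_n).$$

*There are $\{\alpha_n\}$, $C$ and $q>1$, depending only on $b_0$, such that $\min_{k\le n}\|v_k\|\le CLd_0n^{-q}$ and $\{x_n\}$ converges weakly to a zero of $A$.*

*Proof.* The operator $A$ is maximal monotone and is a sum of angle-bounded operators. We have $v_n\in A(y_n)$, and (1.2) holds with $\mu_n=2L$ and $\sigma=1/2$. Apply Proposition 2.7 and Theorem 2.5. $\square$

We finally examine how far the exponent and the hypothesis could be improved. By a *predetermined method* we mean a scheme

$$z_k=z_1-\frac1\mu\sum_{i<k}h_{ki}v_i,\qquad v_k=\mu\big(z_k-J^A_{1/\mu}z_k\big),$$

with $z_1=x_1$ and fixed real coefficients $h_{ki}$. Any number of inertial terms is allowed. Algorithm 1.1 is of this form when $\sigma=0$, $\mu_n=\mu$ and $\{\alpha_n\}$ is fixed.

The arguments below are classical in kind. The first is a Markov inequality at a corner, as in Szegő [19]. The second follows Kato's characterization of analytic semigroups [10].

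**Proposition 2.9.** *Fix a predetermined method and $n\ge1$.*

1. *For all $\beta\ge1$ and $\mu>0$, there is a linear $\beta$-regularizing operator on $\mathbb R^2$ for which $\|v_n\|\ge\frac19\mu d_0\,n^{-1-1/(2\beta)}$.*
2. *Let $A$ be a single-valued linear maximal monotone operator, possibly unbounded. If $\|v_n\|\le\mu d_0/(9n)$ for all $x_1$ and all $\mu>0$, then $A$ is $\beta$-regularizing for some $\beta$.*

*Proof.* For linear $A$ we have $v_n=\mu Q(J^A_{1/\mu})x_1$, where $Q$ is a real polynomial of degree at most $n$ with $Q(1)=0$ and $Q'(1)=-1$. Put $g(\lambda)=Q(1/(1+\lambda))$, so that $g(0)=0$ and $g'(0)=1$.

For $\pi/3\le\phi\le\pi/2$, let $p=2-2\phi/\pi$, and let $M_\phi$ be the supremum of $|g|$ on the sector $|\arg\lambda|\le\phi$. The map $\zeta\mapsto-\zeta^p$ sends the open right half-plane onto the complement of this sector. On that half-plane the function

$$g(-\zeta^p)\Big(\frac{1-\zeta}{1+\zeta}\Big)^n$$

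is holomorphic and bounded, with boundary values of modulus at most $M_\phi$. By the maximum principle,

$$|g(\lambda)|\le\Big(\frac{2n+1}{2n-1}\Big)^nM_\phi\le3M_\phi\qquad\text{for }|\lambda|\le(2n)^{-p}.$$

Cauchy's inequality for $g'(0)$ gives $M_\phi>1/(9n^p)$.

1\. Take $\cos\phi=1/(2\beta)$, so that $p\le1+1/(2\beta)$. Choose $\lambda$ in the sector with $|g(\lambda)|>1/(9n^p)$. Let $A$ be multiplication by $\mu\lambda$ on $\mathbb C=\mathbb R^2$. Then $t\|AS(t)\|\le1/(e\cos\phi)\le\beta$ and $\|v_n\|=\mu|g(\lambda)|d_0$.

2\. Take $\phi=\pi/2$. By the maximum principle there is a real $\omega\ne0$ with $|g(i\omega)|>1/(9n)$. Complexify $\mathcal H$, and put $\zeta_0=1/(1+i\omega)$ and $J=J^A_{1/\mu}$. Since $\|Q(J)\|\le1/(9n)$, the operator $Q(\zeta_0)-Q(J)$ has an inverse bounded uniformly in $\mu$. As $\|J\|\le1$, the same is true of its polynomial factor

$$\zeta_0-J=\zeta_0(\mu^{-1}A-i\omega)J.$$

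By this and complex conjugation, $\|(A-ir)^{-1}\|\le C/|r|$ for all real $r\ne0$. For a contraction semigroup, this resolvent bound is the standard criterion for bounded analyticity. It gives $\sup_tt\|AS(t)\|<+\infty$, and (1.5) follows by linearity. $\square$

## 3. Conclusion

The single inertial term of the hybrid projection-proximal method is enough to improve the rate $1/n$ by a power of $n$ for every regularizing operator with a zero. This holds for every tolerance $\sigma<1$, provided the regularization parameters stay between two known positive bounds and a bound on $\beta$ is known.

For exact steps with constant $\mu$, the gain in the exponent has order $1/\beta$. This is the best order available to any predetermined method, whatever its memory. For a linear operator, such acceleration is possible uniformly in $\mu$ if and only if the operator is regularizing.

Our constants are far from optimal, and the proved value of $q-1$ is very small. The rate is obtained at prescribed iterations, and hence for the best residual, but is not claimed for every iterate. We have not determined the best exponent for Algorithm 1.1, nor whether the order $1/\beta$ persists when $\sigma>0$.
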